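# A short proof of robustness and efficiency for estimators that transport conditional relative effect measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a conditional mean ratio is transportable from a randomized trial to a target population, the counterfactual means in that population can be identified. Wang, Levis, Steingrimsson and Dahabreh (2024) proposed rate robust and nonparametric efficient estimators of these means. Their analysis requires a pathwise derivative, a term-by-term $L_2$ bound and a long expansion of the bias for each of three data structures. Here, we give one short proof for all three. After the outcome is replaced by the usual augmented weighting pseudo-outcomes, the estimating function is affine in the mean ratio and in a single weight, so its bias factors in two lines. Applied to the empirical distribution, the factorization gives the convergence rate and asymptotic normality. Applied to a tilted distribution, it gives efficiency. We obtain the original remainder terms and require only a second moment of the outcome. We also state three bounds that the original proof uses implicitly, and show that the theorem is false if any one of them is deleted.

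## 1 Introduction

In the literature on extending inferences from a trial to a target population, relative effect measures are often regarded as more stable across populations than differences. Huitfeldt et al. (2019) formalized this view, and Dahabreh et al. (2024) derived identification results from it. Wang et al. (2024) then constructed cross-fitted estimators. Their main result, Theorem 2, states that the estimator of the target mean under the experimental treatment converges at rate $R_{1,n}+n^{-1/2}$, where $R_{1,n}$ is a product of nuisance errors. It also states that the estimator is efficient when $R_{1,n}=o_p(n^{-1/2})$. Their Theorem 4 and Appendix J extend this result to target populations with other treatments and with additional confounders.

Several related analyses are available. Su et al. (2024) treated multiple trials, assuming a Donsker condition and $L_2$ convergence of the estimated influence function. Boughdiri et al. (2025) considered general effect measures. Ge and Díaz (2026) bounded the bias of a pseudo-outcome for the conditional risk ratio by Taylor expansion, which leaves a term quadratic in the outcome regression errors. The work closest to our argument is that of Robins et al. (2008) and Rotnitzky et al. (2021). They showed that influence functions bilinear in two nuisance functions, with known statistics as coefficients, have an exact product bias.

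Here, we show that the estimator of Wang et al. has this bilinear form, with estimated coefficients. The coefficients are the augmented inverse probability weighted pseudo-outcomes of Robins et al. (1994), contrasted as in a multiplicative structural mean model (Robins, 1994). In this form, the error of the mean ratio appears directly as a factor of the bias. The three data structures differ only in the pseudo-outcome used for the target sample, so one calculation replaces their Appendices E, I and M. It also replaces the derivations of influence functions in their Appendices C, H and L.

We use two other familiar ideas and prove both in the form we need. One is the conditional Chebyshev argument for cross-fitting (Chernozhukov et al., 2018; Kennedy et al., 2020). The other is that a second-order bias identifies the influence function (see Kennedy, 2022; Chen et al., 2026). Beyond elementary probability, we rely only on the textbook characterization of efficient estimators.

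## 2 A target population receiving only the control treatment

### 2.1 Data and estimands

We observe $n$ independent copies of $O=(X,S,A,Y)\sim P$, consisting of covariates, a source indicator, treatment and outcome. Trial participants have $S=1$ and $A\in\{0,1\}$. Members of the target population have $S=0$ and, in this section, $A=0$. Define
$$
\mu_{s,a}=\mathrm E[Y\mid X,S=s,A=a],\qquad q=\Pr[A=1\mid X,S=1],\qquad \tau=\frac{\Pr[S=0\mid X]}{\Pr[S=1\mid X]},
$$
and $\kappa=1/\Pr[S=0]$. As in Wang et al., $0<\Pr[S=1\mid X]<1$ and $\mu_{1,0}\ne0$ almost surely. The two functions on which the proof turns are
$$
r=\frac{\mu_{1,1}}{\mu_{1,0}},\qquad w=\frac{\tau\mu_{0,0}}{\mu_{1,0}}.
$$
We write $Pf=\int f\,dP$ and $\|f\|^2=Pf^2$, holding any fitted functions fixed. The norm of a vector of functions is the sum of the norms of its components. The empirical distribution is $\mathbb P_n$.

The estimand is
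$$
\alpha_1=\mathrm E[r\mu_{0,0}\mid S=0].
$$
To interpret it, let $Y^a$ be the counterfactual outcome under treatment $a$. Under consistency and exchangeability in the trial, transportability of the conditional mean ratio says that $\mathrm E[Y^1\mid X,S=0]=r\,\mathrm E[Y^0\mid X,S=0]$. The right side is $r\mu_{0,0}$, so $\alpha_1=\mathrm E[Y^1\mid S=0]$. The causal conditions play no further role.

### 2.2 Estimation

Let $\eta=(\mu_{1,1},\mu_{1,0},q,\tau,\mu_{0,0})$. The estimator of Wang et al. is built from
$$
H^\alpha(\eta)=(1-S)rY+Sw\left\{\frac Aq(Y-\mu_{1,1})-\frac{1-A}{1-q}\,r\,(Y-\mu_{1,0})\right\}. \tag{1}
$$
Divide the data at random into a fixed number $K\ge2$ of folds of nearly equal size, either overall or within each source. Let $\mathbb P_{n,k}$ be the empirical distribution of fold $k$, and let $\widehat\eta_k$ be fitted on the other folds. The estimator is
$$
\widehat\alpha_1=\frac1K\sum_{k=1}^K\frac{\mathbb P_{n,k}H^\alpha(\widehat\eta_k)}{\mathbb P_{n,k}(1-S)}. \tag{2}
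$$
The estimates $\widehat r$ and $\widehat w$ are obtained by substituting $\widehat\eta$ in the definitions of $r$ and $w$. Conditions on $\widehat\eta$ apply to every fold, and remainder terms are maximized over folds.

We now rewrite (1). In the trial, put
$$
Z_1=\mu_{1,1}+\frac Aq(Y-\mu_{1,1}),\qquad Z_0=\mu_{1,0}+\frac{1-A}{1-q}(Y-\mu_{1,0}),
$$
and in the target population put $Z_0=Y$. Because $\mu_{1,1}-r\mu_{1,0}=0$, for fitted as well as true functions,
$$
H^\alpha=(1-S)\,rZ_0+Sw\,(Z_1-rZ_0). \tag{3}
$$

The reason for the robustness is already visible. If $q$ is known, the fitted $Z_a$ has conditional mean $\mu_{1,a}$ in the trial, whatever outcome regressions are used. Also, the definition of $w$ says that $(1-S)Y$ and $Sw\mu_{1,0}$ have the same mean given $X$. Therefore
$$
\begin{aligned}
PH^\alpha(\widehat\eta)-\alpha_1/\kappa&=P\big[(\widehat r-r)\{(1-S)Y-S\widehat w\mu_{1,0}\}\big]\\
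&=-P\{S\mu_{1,0}(\widehat r-r)(\widehat w-w)\}.
\end{aligned}
$$

### 2.3 Inference

We use the following conditions, for some constants $\varepsilon>0$ and $C<\infty$.

- **(a1)** The functions $q$ and $\widehat q$ take values in $[\varepsilon,1-\varepsilon]$.
- **(a2)** $\mathrm E[Y^2]<\infty$.
- **(a3)** $\|\widehat\eta-\eta\|=o_p(1)$ and $\|\widehat q-q\|=O_p(n^{-1/2})$.
- **(a4)** The functions $r$, $w$, $\mu_{0,0}$ and their estimates are at most $C$ in absolute value.

The next theorem is Theorem 2 of Wang et al. It is proved, together with its extensions, in Appendices A and B.

**Theorem 1.** *Under (a1)–(a4), $\widehat\alpha_1$ is consistent and $\widehat\alpha_1-\alpha_1=O_p(R_{1,n}+n^{-1/2})$, where*
$$
R_{1,n}=\|\widehat r-r\|\big(\|\widehat\mu_{0,0}-\mu_{0,0}\|+\|\widehat\mu_{1,0}-\mu_{1,0}\|+\|\widehat\tau-\tau\|\big).
$$
*If $R_{1,n}=o_p(n^{-1/2})$, then $\widehat\alpha_1$ is asymptotically normal and nonparametric efficient, with influence function $\kappa\{H^\alpha(\eta)-(1-S)\alpha_1\}$.*

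**Remark 1.** This statement differs from the printed one in the following ways.

1. The first factor of $R_{1,n}$ is printed there with $\mu_{0,0}/\mu_{1,0}$ in place of $r$. Their proof and discussion use $r$.
2. Their first condition includes $\kappa\le1-\varepsilon$, which must be meant for $1/\kappa$. It also bounds $\widehat\kappa$, and bounds $\tau$ and $\widehat\tau$ away from zero. We do not need these bounds.
3. They assume the rate for $\widehat q$ in the text preceding their list of conditions.
4. Condition (a4) is absent from their list, but the steps marked $\lesssim$ in their Appendix E discard these functions as bounded multipliers.

Condition (a4) allows unbounded outcomes and unbounded conditional variances. The following result, proved in Appendix C, shows that no proof can simply omit it.

**Proposition 1.** *Theorem 1 is false if any one of $r$, $w$ and $\mu_{0,0}$, together with its estimate, is deleted from (a4). This is so even when $q$ is known and $1\le\tau,\widehat\tau\le2$.*

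## 3 Other treatments and additional confounders in the target population

### 3.1 Data and estimands

We now allow any treatments in the target population, and additional confounders $W$ measured only there. Set $W=0$ in the trial, and define
$$
\mu'=\mathrm E[Y\mid X,W,S=0,A=0],\qquad \pi=\Pr[A=0\mid X,W,S=0],\qquad M=\mathrm E[\mu'\mid X,S=0].
$$
Norms involving $\mu'$ or $\pi$ are taken over $\{S=0\}$. The function $M$ takes the place of $\mu_{0,0}$, so that now
$$
w=\tau M/\mu_{1,0},\qquad \eta=(\mu_{1,1},\mu_{1,0},q,\tau,M,\mu',\pi).
$$
The estimands are
$$
\alpha=\mathrm E[r\mu'\mid S=0],\qquad \beta=\mathrm E[\mu'\mid S=0],\qquad \psi=\alpha-\beta,\qquad \phi=\alpha/\beta,
$$
where $\phi$ requires $\beta\ne0$. If $(X,W)$ controls confounding for the control treatment, then $M=\mathrm E[Y^0\mid X,S=0]$. The argument of Section 2.1 then identifies $\alpha$ and $\beta$ with the two counterfactual means.

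This setting contains all three scenarios of Wang et al. The general case is their third. When $W$ is absent, $M=\mu'=\mu_{0,0}$, and we obtain their second. When in addition $\pi=\widehat\pi=1$, we obtain Section 2.

### 3.2 Estimation

Let $V=(S,X,W)$, $m_a=\mathrm E[Y\mid V,A=a]$ and $e_a=\Pr[A=a\mid V]$. Thus $(m_0,e_0)$ equals $(\mu_{1,0},1-q)$ in the trial and $(\mu',\pi)$ in the target population. The pair $(m_1,e_1)=(\mu_{1,1},q)$ is used only in the trial. Define
$$
Z_a=m_a+\frac{I(A=a)}{e_a}(Y-m_a).
$$
Define $H^\alpha$ by (3), and put $H^\beta=(1-S)Z_0$. Formula (2), applied to $H^\alpha$ and $H^\beta$, gives the estimators $\widehat\alpha$ and $\widehat\beta$ of Wang et al. Set $\widehat\psi=\widehat\alpha-\widehat\beta$ and $\widehat\phi=\widehat\alpha/\widehat\beta$.

### 3.3 Inference

Let **(b1)–(b4)** denote conditions (a1)–(a4) for the new $\eta$, with $\pi,\widehat\pi\ge\varepsilon$ added to the first and with $M$ replacing $\mu_{0,0}$ in the last. A tilde marks quantities computed from a candidate value $\widetilde\eta$. Put
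$$
\begin{aligned}
R^\beta(\widetilde\eta)&=\|\widetilde\mu'-\mu'\|\,\|\widetilde\pi-\pi\|,\\
R^\alpha(\widetilde\eta)&=\|\widetilde r-r\|\big(\|\widetilde M-M\|+\|\widetilde\mu_{1,0}-\mu_{1,0}\|+\|\widetilde\tau-\tau\|\big)+R^\beta(\widetilde\eta).
\end{aligned}
$$
The following lemma, proved in Appendix A, contains everything we need to know about the estimating functions.

**Lemma 1.** *Assume (b2). Let $\eta$ and a nonrandom $\widetilde\eta$ with $\|\widetilde\eta-\eta\|<\infty$ satisfy the bounds in (b1) and (b4). For $\theta\in\{\alpha,\beta\}$, let $\Delta=H^\theta(\widetilde\eta)-H^\theta(\eta)$. Then:*

*(i) $H^\theta(\eta)\in L_2(P)$, and $\|\Delta\|\to0$ as $\|\widetilde\eta-\eta\|\to0$.*

*(ii) $\kappa PH^\theta(\eta)=\theta$ and, up to a constant depending only on $\varepsilon$ and $C$,*
$$
|P\Delta|\lesssim R^\theta(\widetilde\eta)+\|\widetilde q-q\|\,\|\widetilde\eta-\eta\|.
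$$

For $\theta\in\{\alpha,\beta\}$, let $R_n^\theta=R^\theta(\widehat\eta)$ and $D^\theta=\kappa\{H^\theta(\eta)-(1-S)\theta\}$. For the contrasts, let
$$
R_n^\psi=R_n^\phi=R_n^\alpha,\qquad D^\psi=D^\alpha-D^\beta,\qquad D^\phi=(D^\alpha-\phi D^\beta)/\beta.
$$
The next theorem is proved in Appendix B. It contains Theorem 1, Theorem 4 of Wang et al., and the inference theorem of their Appendix J.

**Theorem 2.** *Assume (b1)–(b4), and let $\theta\in\{\alpha,\beta,\psi,\phi\}$. Then $\widehat\theta$ is consistent, and*
$$
\widehat\theta-\theta=\mathbb P_nD^\theta+O_p(R_n^\theta)+o_p(n^{-1/2})=O_p(R_n^\theta+n^{-1/2}). \tag{4}
$$
*If $R_n^\theta=o_p(n^{-1/2})$, then $\sqrt n(\widehat\theta-\theta)\rightsquigarrow N(0,\|D^\theta\|^2)$ and $\widehat\theta$ is nonparametric efficient. Condition (b4) is not needed for $\theta=\beta$.*

## 4 Discussion

Representation (3) separates two sources of bias. Adjustment for treatment within each population contributes the usual bias of an augmented weighting estimator. Transport between populations contributes the product of the errors in $r$ and $w$. Two further conclusions follow from the same proof.

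First, the convergence rate does not require consistent nuisance estimates. If $\|\widehat\eta-\eta\|=o_p(1)$ is weakened to $\|\widehat\eta-\eta\|=O_p(1)$, then $\|\Delta\|=O_p(1)$, and equations (8) and (9) below still give $\widehat\theta-\theta=O_p(R_n^\theta+n^{-1/2})$ for $\theta\in\{\alpha,\beta\}$. The estimators are therefore $\sqrt n$-consistent when one factor of each product converges at the parametric rate, even if the other comes from a misspecified model.

Second, Wang et al. caution that their guarantee does not extend to a direct estimate of $r$. It does extend if the estimator is computed from (3), which retains the term $S\widehat w(\widehat\mu_{1,1}-\widehat r\widehat\mu_{1,0})$ that vanishes for a ratio of fitted means. Indeed, identity (7) below holds for arbitrary bounded functions $\widetilde r$ and $\widetilde w$ of $X$. Theorem 2 thus holds for any bounded, $L_2$-consistent, cross-fitted $\widehat r$ and $\widehat w$, with $R_n^\alpha$ replaced by $\|\widehat r-r\|\,\|S\mu_{1,0}(\widehat w-w)\|+R_n^\beta$.

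## Appendix A. Proof of Lemma 1

*(i)* By (b1) and Jensen's inequality, $\varepsilon Pm_0^2\le P\{I(A=0)m_0^2\}\le PY^2$, and likewise for $Sm_1$. Hence $Z_0$, $SZ_1$ and $H^\theta(\eta)$ are in $L_2$.

If $\widetilde u\to u$ in probability with a uniform bound, and $\widetilde v\to v$ in $L_2$, then dominated convergence gives
$$
\|\widetilde u\widetilde v-uv\|\le\|\widetilde u(\widetilde v-v)\|+\|(\widetilde u-u)v\|\to0.
$$
Along any sequence with $\|\widetilde\eta-\eta\|\to0$, the multipliers $1/\widetilde e_a$, $\widetilde r$ and $\widetilde w$ are bounded, and they converge in probability by continuous mapping. Thus $\widetilde Z_0$ and $S\widetilde Z_1$ converge in $L_2$ to $Z_0$ and $SZ_1$, and then $H^\theta(\widetilde\eta)$ converges to $H^\theta(\eta)$.

*(ii)* The definitions of $Z_a$ and $w$ give
$$
\mathrm E[\widetilde Z_a\mid V]=m_a+b_a,\qquad b_a=(\widetilde m_a-m_a)(\widetilde e_a-e_a)/\widetilde e_a, \tag{5}
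$$
$$
\mathrm E[(1-S)m_0\mid X]=\Pr[S=0\mid X]\,M=\mathrm E[Sw\mu_{1,0}\mid X]. \tag{6}
$$
By (5), $PH^\beta(\widetilde\eta)-\beta/\kappa=P\{(1-S)b_0\}$. This vanishes at $\widetilde\eta=\eta$, and by Cauchy–Schwarz its absolute value is at most $R^\beta(\widetilde\eta)/\varepsilon$. This proves the claim for $\beta$, for which (b4) has not been used.

For $\alpha$, put $B=P\{(1-S)\widetilde rb_0+S\widetilde w(b_1-\widetilde rb_0)\}$. Substitute (5) in (3), use $\mu_{1,1}=r\mu_{1,0}$, and then apply (6):
$$
\begin{aligned}
PH^\alpha(\widetilde\eta)-\alpha/\kappa&=P\big[(\widetilde r-r)\{(1-S)m_0-S\widetilde w\mu_{1,0}\}\big]+B\\
&=-P\{S\mu_{1,0}(\widetilde r-r)(\widetilde w-w)\}+B.
\end{aligned} \tag{7}
$$
This also vanishes at $\widetilde\eta=\eta$, so $\kappa PH^\alpha(\eta)=\alpha$ and (7) equals $P\Delta$. Cauchy–Schwarz gives $|B|\lesssim R^\beta(\widetilde\eta)+\|\widetilde q-q\|\,\|\widetilde\eta-\eta\|$. Finally,
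$$
\mu_{1,0}(\widetilde w-w)=\tau(\widetilde M-M)+\widetilde M(\widetilde\tau-\tau)-\widetilde w(\widetilde\mu_{1,0}-\mu_{1,0}).
$$
Since $\tau\,\mathrm E[S\mid X]\le1$ and $|\widetilde M|,|\widetilde w|\le C$, conditioning on $X$ and applying Cauchy–Schwarz bounds the other term of (7) by a constant times $R^\alpha(\widetilde\eta)$. ∎

## Appendix B. Proof of Theorems 1 and 2

Theorem 1 is the case of Theorem 2 in which $W$ is absent and $\pi=\widehat\pi=1$. First let $\theta\in\{\alpha,\beta\}$, and drop the superscripts. By Lemma 1, $D\in L_2$ and $PD=0$. For a distribution $Q$ and a candidate $\widetilde\eta$, the ratio $\widetilde\theta=QH(\widetilde\eta)/Q(1-S)$ satisfies
$$
Q(1-S)\cdot(\widetilde\theta-\theta)=\kappa^{-1}QD+(Q-P)\Delta+P\Delta. \tag{8}
$$
We use this identity twice.

### B.1 Convergence rate and asymptotic normality

Any $f\in L_2$ fitted outside fold $k$ satisfies
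$$
(\mathbb P_{n,k}-P)f=O_p(n^{-1/2}\|f\|). \tag{9}
$$
To see this, condition on the folds, on all source indicators, and on the data outside fold $k$. The observations in fold $k$ remain independent, so the left side has conditional variance $O(\|f\|^2/n)$. Its conditional mean is $(f_1-f_0)(\mathbb P_{n,k}-P)S$, where $f_s=\mathrm E[f\mid S=s]=O(\|f\|)$. Under either splitting scheme $(\mathbb P_{n,k}-P)S=O_p(n^{-1/2})$, so Chebyshev's inequality gives (9).

Take $(Q,\widetilde\eta)=(\mathbb P_{n,k},\widehat\eta_k)$ in (8). By (9), Lemma 1 and (b3), the three terms on the right are, in order,
$$
O_p(n^{-1/2}),\qquad o_p(n^{-1/2}),\qquad O_p(R_n)+o_p(n^{-1/2}).
$$
Since $\mathbb P_{n,k}(1-S)\to\kappa^{-1}$ in probability, the estimate from fold $k$ equals
$$
\theta+\mathbb P_{n,k}D+O_p(R_n)+o_p(n^{-1/2}).
$$
The fold proportions tend to $1/K$, so averaging gives (4). Consistency follows because (b3) and $\|\widehat r-r\|\le2C$ imply $R_n=o_p(1)$; for $\beta$, (b3) alone suffices. When $R_n=o_p(n^{-1/2})$, the central limit theorem gives asymptotic normality.

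### B.2 Efficiency

We use the following standard result (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23). Suppose that a family of paths through $P$, differentiable in quadratic mean, has scores forming a linear space whose closure contains $D$. Suppose also that the derivative of $\theta$ along a path with score $g$ is $P(Dg)$. Then an estimator equal to $\theta+\mathbb P_nD+o_p(n^{-1/2})$ is efficient: it is regular along these paths, and the limit law of any regular estimator is $N(0,\|D\|^2)$ convolved with another law. The efficiency is nonparametric if the scores are dense among the mean-zero functions in $L_2(P)$.

*The paths.* Let $F$ be the sum of $|Y|$, $1/|\mu_{1,0}|$, $|m_0|$, $|\mu_{1,1}|$, $|M|$ and $\tau$. Let $h$ be any bounded function that vanishes on $\{F>L\}$ for some $L<\infty$, and for small $t$ put
$$
dP_t=\frac{1+th}{1+tPh}\,dP.
$$
The scores $h-Ph$ form a linear space. It is dense, by truncation, because $F$ is finite almost surely. Each $P_t$ has the same null sets as $P$, so it has the same data structure.

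Along these paths, $\eta$, $r$ and $w$ change by $O(t)$ uniformly. Indeed, for integrable $U$ and any conditioning variable $G$, Bayes' rule gives
$$
\mathrm E_t[U\mid G]-\mathrm E[U\mid G]=\frac{t\,\mathrm E\big[h\,(U-\mathrm E[U\mid G])\mid G\big]}{1+t\,\mathrm E[h\mid G]}.
$$
Because $h$ and $hF$ are bounded, this proves the claim for $m_a$, $e_a$ and $\Pr[S=1\mid X]$. It then proves it for $M$, on taking $U=m_0$ and $G=(X,S)$. At values of $X$ where $1/|\mu_{1,0}|+|\mu_{1,1}|+|M|+\tau\le L$, the functions $\tau$, $r$ and $w$ are ratios with bounded numerators and denominators bounded away from zero, so they too change by $O(t)$. At all other values of $X$, $h$ vanishes and nothing changes. In particular, $P_t$ and its nuisance functions $\eta_t$ satisfy the hypotheses of Lemma 1 for small $t$, with constants $\varepsilon/2$ and $C+1$.

*The derivative.* Take $(Q,\widetilde\eta)=(P_t,\eta_t)$ in (8). Lemma 1(ii), applied under $P_t$, gives $\widetilde\theta=\theta(P_t)$. Lemma 1, applied under $P$, gives $P\Delta=O(t^2)$ and $(P_t-P)\Delta=O(|t|\,\|\Delta\|)=o(t)$. Also $P_tD=tP(Dh)+O(t^2)$ and $P_t(1-S)\to\kappa^{-1}$. Hence
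$$
\frac{d}{dt}\theta(P_t)\Big|_{t=0}=P(Dh)=P\{D(h-Ph)\}.
$$
Together with (4), this proves efficiency when $R_n=o_p(n^{-1/2})$.

### B.3 The difference and the ratio

Since $R_n^\beta\le R_n^\alpha$, expansion (4) for $\psi$ follows by subtraction. For $\phi$ it follows from
$$
\widehat\phi-\phi=\{(\widehat\alpha-\alpha)-\phi(\widehat\beta-\beta)\}/\widehat\beta.
$$
By the chain rule, the derivatives of $\psi$ and $\phi$ along $P_t$ are $P(D^\psi h)$ and $P(D^\phi h)$. Normality and efficiency follow as above. ∎

## Appendix C. Proof of Proposition 1

Let $X$ be uniform on $(0,1)$, let $S$ be an independent fair coin, and let $q=1/2$. Then $\tau=1$. Put $T=X^{-1/3}$, which is in $L_2$. Estimates equal the true functions unless otherwise stated. Each example below satisfies (a1)–(a3) and two of the three bounds in (a4), and has $R_{1,n}=o(n^{-1/2})$. In each, $\sqrt n(\widehat\alpha_1-\alpha_1)$ is not bounded in probability.

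*Deleting the bound on $r$.* Let $Y=T^A$ in the trial and $Y=1+\xi T$ in the target population, where $\xi$ is an independent fair sign. Then $r=T$, $w=\mu_{0,0}=1$ and $R_{1,n}=0$. A target observation has $H^\alpha=T+\xi T^2$. With probability tending to $1-e^{-1/2}$, some target observation has $X\le1/n$. Reversing its $\xi$ changes $\widehat\alpha_1$ by at least $2n^{-1/3}/K$. Thus $|\widehat\alpha_1-\alpha_1|\ge n^{-1/3}/K$ with probability bounded away from zero.

*Deleting the bound on $w$.* Let $Y=1$, and set $\widehat\mu_{1,1}=\widehat\mu_{1,0}=1/(n+1)$ on $\{X\le1/n\}$. Then $\widehat r=r=\mu_{0,0}=1$ and $R_{1,n}=0$. A trial observation with $X\le1/n$ has $H^\alpha(\widehat\eta)=2n(2A-1)$, and one exists with probability tending to $1-e^{-1/2}$. Reversing its treatment changes $\widehat\alpha_1$ by at least $4/K$. Thus $\widehat\alpha_1$ is not even consistent.

*Deleting the bound on $\mu_{0,0}$.* Let $Y=T$ and $J=I(X\le n^{-3/5})$, and set $\widehat\mu_{1,1}=(1+J)T$ and $\widehat\tau=1+J$. Then $r=w=1$, $\widehat r=\widehat w=1+J$ and $R_{1,n}=n^{-3/5}$. Here $\Delta=JT(1-S-4SA)$, so $\|\Delta\|\to0$ and $P\Delta=-\tfrac34n^{-2/5}$. By (8) and (9), $n^{2/5}(\widehat\alpha_1-\alpha_1)\to-3/2$ in probability. ∎
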